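# Gradient Symmetry of the Heat Kernel Characterizes Symmetric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Erdogdu's analysis of the Riemannian Langevin algorithm rests on a property of Brownian motion on a product of spheres: the gradients of the transition density in its two arguments are opposite after parallel transport. We determine all manifolds with this property. A closed Riemannian manifold has it if and only if it is a symmetric space, and it suffices to assume the identity at one time and to infinite order on the diagonal. A complete manifold has it at all times if and only if it is a product of a symmetric space and simply connected noncompact harmonic manifolds.

As an application, the Fokker–Planck equation of Li and Erdogdu is valid on a closed manifold exactly when the manifold is symmetric. On all of these spaces, a change of drift removes the Riemannian discretization error from their de Bruijn identity.

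**Contents**

1. Introduction
2. Rigidity of Closed Manifolds at One Time
3. Classification of Complete Manifolds
4. Application to the Riemannian Langevin Algorithm
5. Discussion
6. Overview of the Proofs
7. Parallel Kernels and Holonomy - Proof of Theorem 3.1
8. Fourier Analysis along Closed Geodesics - Proof of Theorem 2.1
9. Proofs of the Corollaries and of Proposition 4.2

References

A. Background Results

## 1 Introduction

This article concerns the following identity for the heat kernel $p_t$ of a Riemannian manifold $M$:

$$\operatorname{grad}_y p_t(x,y)=-P_{x,y}\operatorname{grad}_x p_t(x,y), \tag{1.1}$$

where $y$ lies outside the cut locus of $x$, and $P_{x,y}$ is parallel transport along the shortest geodesic. If $p_t$ is read as the potential of a pair of particles, (1.1) says that action and reaction are equal and opposite.

Li and Erdogdu [LE20, Lemma 7.1] proved (1.1) on products of spheres and based their analysis of the Riemannian Langevin algorithm on it. One step of that algorithm slides the starting point of a Brownian increment along a geodesic. The identity converts this motion into a drift at the endpoint, which gives a Fokker–Planck equation suited to the method of [VW19]. Li and Erdogdu leave open which features of the sphere their analysis needs, and suggest that curvature bounds may be enough [LE20, Section 5]. We ask for the exact scope of its first step: *on which manifolds is (1.1) true?*

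There are two unrelated reasons for (1.1) to hold. On a symmetric space, parallel transport is realized by isometries. On a simply connected harmonic manifold, the heat kernel depends only on the distance.

The second condition has a long history [Bes78, Chapter 6]. Szabó proved that a compact simply connected harmonic manifold is a symmetric space of rank one [Sza90], while Damek and Ricci found noncompact examples that are not symmetric [DR92]. Recent preprints treat all closed harmonic manifolds [LC26] and the related Blaschke conjecture [OAI26]. These rigidity results start from a hypothesis under which all directions look alike. The identity (1.1) is much weaker, since it holds on every Grassmannian and on every compact Lie group with a bi-invariant metric. To our knowledge, its converse has not been studied.

We prove the following results.

1. **Rigidity at one time:** If a closed manifold satisfies (1.1) for one $t>0$, even just to infinite order on the diagonal, then it is a globally symmetric space. No curvature, topology or homogeneity assumption is made. This extends the heat kernel form of Szabó's theorem to every rank.
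2. **Classification:** A complete manifold satisfies (1.1) for all $t$ if and only if it is a product of a symmetric space and simply connected noncompact harmonic manifolds. The two reasons above are therefore the only ones.
3. **Fokker–Planck equation:** Among closed manifolds, the equation of [LE20] for one step of the algorithm holds exactly on the symmetric spaces.
4. **Discretization error:** The divergence responsible for the Riemannian discretization error in [LE20] vanishes only on flat manifolds. Nevertheless, the error term can be removed on every closed symmetric space.

Sections 2 and 3 state the two main theorems, and Section 4 applies them to the algorithm. Section 5 discusses their scope, and Section 6 outlines the arguments. The proofs occupy Sections 7 to 9. Appendix A states the published results that they use.

## 2 Rigidity of Closed Manifolds at One Time

We first fix notation. Throughout, $(M,g)$ is smooth, connected, complete and without boundary, and *closed* means compact. The heat kernel $p_t$ is the kernel of $e^{t\Delta}$. We write $\mathcal U$ for the open set of pairs $(x,y)$ with $y$ outside the cut locus of $x$, and $\log_x y$ for the shortest vector with $\exp_x(\log_x y)=y$. Parallel transport along a path $\omega$ is denoted by $P_\omega$. The manifold is a *symmetric space* if for every $x$ there is an isometry $s_x$ of $M$ that fixes $x$ and has differential $-I$ there.

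For a unit vector $v$, let $\gamma_v(r)=\exp(rv)$. In a parallel orthonormal frame of $\dot\gamma_v^\perp$, let $A_v(r)$ be the matrix solution of the Jacobi equation with $A_v(0)=0$ and $A_v'(0)=I$. The volume density in polar coordinates is
$$\theta_v(r):=\det A_v(r).$$
It satisfies

$$\Delta\, d_g(x,\cdot)\big|_{\gamma_v(r)}=\frac{\theta_v'(r)}{\theta_v(r)},\qquad \theta_v(r)=\theta_{-\dot\gamma_v(r)}(r), \tag{2.1}$$

where $v\in T_xM$ and the first formula holds for small $r>0$ [Kre10, Section 2]. The manifold is *harmonic* if $\theta_v$ does not depend on $v$.

**Definition.** A smooth function $K$ on $\mathcal U$ is **balanced** if
$$\operatorname{grad}_yK(x,y)+P_{x,y}\operatorname{grad}_xK(x,y)=0\quad\text{on }\mathcal U.$$
It is **balanced at the diagonal** if, for every $x$ and every $m$, the left side is $O(d_g(x,y)^m)$ as $y\to x$.

Our main result is the following.

**Theorem 2.1 (Rigidity at One Time).** *For a closed manifold $M$, the following are equivalent.*

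1. *For some $t>0$, the kernel $p_t$ is balanced at the diagonal.*
2. *For every $t>0$, the kernel $p_t$ is balanced.*
3. *$M$ is a symmetric space.*

The proof is given in Section 8. The first condition involves only the derivatives of one kernel on the diagonal, yet it detects global symmetry. For example, (1.1) holds on $S^3$ and $\mathbb{RP}^3$, but fails at every time on the lens spaces $S^3/\mathbb Z_m$ with $m\ge3$. It holds on flat tori, but fails on flat Klein bottles and on closed hyperbolic manifolds. It also fails for every non-round metric of positive curvature on a sphere, however well pinched.

The case of rank one reads as follows.

**Corollary 2.2 (Radial Heat Kernel).** *Let $M$ be closed. If, for one $t>0$, the kernel $p_t(x,y)$ is a function of $d_g(x,y)$ near the diagonal, then $M$ is a symmetric space of rank one.*

With the hypothesis at all times, this is a consequence of [Sza90]. The one-time statement can also be derived from the preprint [OAI26], as explained in Section 5. Our proof is independent of that preprint.

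## 3 Classification of Complete Manifolds

Without compactness, harmonic factors appear.

**Theorem 3.1 (Classification).** *For a complete manifold $M$, the following are equivalent.*

1. *For every $t$ in some nonempty open interval, $p_t$ is balanced at the diagonal.*
2. *For every $t>0$, the kernel $p_t$ is balanced.*
3. *$M$ is isometric to $M_0\times N_1\times\dots\times N_q$ with $q\ge0$, where $M_0$ is a symmetric space or a point, and each $N_i$ is a complete, simply connected, noncompact harmonic manifold.*

The proof is given in Section 7. The splitting holds for $M$ itself, so the fundamental group comes entirely from the symmetric factor. The non-symmetric Damek–Ricci spaces satisfy the third condition, which shows that compactness is needed in Theorem 2.1.

## 4 Application to the Riemannian Langevin Algorithm

Let $M$ be closed, let $F$ be smooth, and let $\beta>0$. A step of length $t$ of the algorithm of [LE20] moves from $X_0=x_0$ to
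$$y_t:=\exp_{x_0}(-t\operatorname{grad}F(x_0)),$$
and then draws $X_t$ from the density $\rho_{t|0}(x):=p_{t/\beta}(y_t,x)$. The vector $w_t:=-\dot y_t$ is the transport of $\operatorname{grad}F(x_0)$ along the step. With $b_t(x):=P_{y_t,x}w_t$, the Fokker–Planck equation of [LE20, Lemma 7.2] is

$$\partial_t\rho_{t|0}=\frac1\beta\Delta\rho_{t|0}+\langle\operatorname{grad}\rho_{t|0},b_t\rangle_g \tag{4.1}$$

outside the cut locus of $y_t$.

**Corollary 4.1 (Scope of the Fokker–Planck Equation).** *If $M$ is a symmetric space, then (4.1) holds for all $F,x_0,\beta,t$. Conversely, if (4.1) holds for one pair $\beta,t>0$ and all $F,x_0$, then $M$ is a symmetric space.*

Equation (4.1) is not in divergence form. Integration by parts therefore produces a term containing $\operatorname{div}b_t$, which [LE20, Lemma 2.3] calls the Riemannian discretization error. Its estimate there uses the Wright–Fisher diffusion and requires spheres of dimension at least three.

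To state the next result, let $\nu\propto e^{-\beta F}$ be the Gibbs density, and let $\rho_t$ be the density of $X_t$ for a random $X_0$. Put
$$H_\nu(\rho):=\int\rho\log\frac\rho\nu\,dV_g,\qquad I_\nu(\rho):=\frac1\beta\int\rho\,\Big|\operatorname{grad}\log\frac\rho\nu\Big|_g^2\,dV_g.$$

**Proposition 4.2 (Riemannian Discretization Error).**

1. *The field $b_t$ is divergence free for all $F$ and $x_0$ if and only if $M$ is flat.*
2. *Suppose $M$ is a symmetric space. Let $\xi_{x_0}$ be the Killing field that has value $\operatorname{grad}F(x_0)$ and zero covariant derivative at $x_0$. Then, for $t>0$,*

$$\partial_tH_\nu(\rho_t)=-I_\nu(\rho_t)+\mathbb E\Big\langle\operatorname{grad}F(X_t)-\xi_{X_0}(X_t),\ \operatorname{grad}\log\frac{\rho_t}{\nu}(X_t)\Big\rangle_g. \tag{4.2}$$

Both results are proved in Section 9. Formula (4.2) has the same form as the Euclidean identity of [VW19], and the algorithm is unchanged. Thus the extra error term can be avoided on every closed manifold where (4.1) is valid, including products of circles and of two-dimensional spheres.

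## 5 Discussion

**Analysis on general manifolds.** Corollary 4.1 shows that (4.1) cannot be extended to a class of manifolds defined by curvature bounds. It does not say that the algorithm fails to converge on such manifolds. Analyses that allow curvature-dependent errors, such as [GV22, CZS22], are unaffected. We claim no new convergence rate.

**Comparison with the Blaschke theorem.** The preprint [OAI26] proves that a closed manifold whose injectivity radius equals its diameter is symmetric of rank one. It offers another route through the last part of our proof. In Section 8, formula (8.2) forces the cut times of the factor $N$ to be zeros of $f'$. They are therefore constant, and [OAI26] applies to $N$. The reduction in Section 7, which is where higher rank is handled, is needed on either route. We give a direct argument, so that Theorem 2.1 depends only on published results.

**One time without compactness.** Section 8 uses recurrence of geodesics and discreteness of the spectrum. We do not prove that one time suffices in Theorem 3.1.

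## 6 Overview of the Proofs

### 6.1 From the Gradient Identity to Holonomy

Write $K=p_t$ in normal coordinates as $\hat K(v)=K(x,\exp_xv)$. The identity (1.1) says that $K$ is stationary when $x$ and $y$ move with parallel velocities. Such a motion transports $v=\log_xy$ in parallel only up to an error of order $|v|^2$.

The key observation is that functions invariant under parallel transport do not see this error. We can therefore subtract the Taylor terms of $\hat K$ one at a time and show that each is invariant. After proving that the metric is analytic, we obtain the invariance of $\hat K$ itself.

By the Berger–Simons theorem, $K$ is then radial along each non-symmetric de Rham factor $N$ of the universal cover. The strategy of constructing a holonomy-invariant function and invoking that theorem is familiar from Ballmann's proof of rank rigidity [Bal85]. To control the fundamental group, we use the heat kernel embedding into $L^2$ [BBG94], which shows that $\hat K$ attains its maximum exactly on geodesic loops.

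### 6.2 From Many Times to One

Along $N$ we have $K=f(r)$. Up to a radial term, the heat equation reads
$$\partial_tp_t=f''+\frac{\theta_v'}{\theta_v}f'.$$
Given an interval of times, the left side is radial too, so $N$ is harmonic.

Given one time, the left side is unknown. For closed $M$, we show that the $\theta_v$ are trigonometric polynomials, and that their zeros in the strip of holomorphy of $f$ are zeros of $f'$. If $f$ is entire, these zeros cannot move with $v$, and $N$ is again harmonic.

Complex zeros of the density also appear in [Sza90], where the radial functions are polynomials in $\cos r$. Here the main work is to prove that $f$ is entire. This is not a formal property of heat kernels: the profile on hyperbolic $3$-space is a multiple of $(r/\sinh r)e^{-r^2/4t}$, which has a pole at $i\pi$.

## 7 Parallel Kernels and Holonomy - Proof of Theorem 3.1

### 7.1 Parallel Functions

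A function $Q$ on $TM$ is *parallel* if $Q(P_\omega v)=Q(v)$ for every piecewise smooth path $\omega$ and every $v\in T_{\omega(0)}M$. For a kernel $K$, put $\hat K(v):=K(x,\exp_xv)$ for $v\in T_xM$. Let $\hat K_m$ be the homogeneous term of degree $m$ in its Taylor series at $v=0$.

**Lemma 7.1.** *If $Q$ is smooth and parallel, then $K_Q(x,y):=Q(\log_xy)$ is balanced.*

*Proof.* A kernel is balanced exactly when its differential annihilates $(w,P_{x,y}w)$ for every $w\in T_xM$. Move $x$ and $y$ with these velocities. Let $\gamma_\epsilon:[0,1]\to M$ be the shortest geodesics joining the moved points, and let $J$ be the variation field.

Let $\zeta(s)$ be the gradient of $Q$ along the fibre at $\dot\gamma_0(s)$. Since $Q$ is parallel, so is the vector field $\zeta$. Moreover, $Q(\dot\gamma_\epsilon(s))$ does not depend on $s$. Differentiating in a frame that is parallel in $\epsilon$ gives
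$$dK_Q(w,P_{x,y}w)=\langle\zeta(s),J'(s)\rangle_g=\frac d{ds}\langle\zeta(s),J(s)\rangle_g\qquad\text{for every }s.$$
The integral of the right side over $[0,1]$ is $\langle P_{x,y}\zeta(0),P_{x,y}w\rangle_g-\langle\zeta(0),w\rangle_g=0$. ∎

**Lemma 7.2.** *If $K$ is balanced at the diagonal, then every $\hat K_m$ is parallel.*

*Proof.* Suppose the terms of degree below $m$ are parallel. By Lemma 7.1 we may subtract the corresponding kernels, and so assume that these terms vanish.

Take the variation from the previous proof, with $v=\log_xy$ small and $w$ fixed. In a parallel frame, $J(0)=J(1)=w$ and $|J''|\le C|v|^2|J|$. Hence $J'(0)=O(|v|^2)$.

The curve $\epsilon\mapsto\dot\gamma_\epsilon(0)$ in $TM$ has horizontal velocity $w$ and vertical velocity $J'(0)$. The horizontal derivative of $\hat K$ is $(\nabla_w\hat K_m)(v)+O(|v|^{m+1})$. The vertical derivative of $\hat K$ is $O(|v|^{\max(m-1,0)})$. Therefore
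$$dK(w,P_{x,y}w)=(\nabla_w\hat K_m)(v)+O(|v|^{m+1}).$$
The left side vanishes to infinite order at $v=0$, so $\nabla_w\hat K_m=0$. ∎

### 7.2 Analyticity and Global Invariance

In this subsection and the next, fix one $t>0$ for which $K:=p_t$ is balanced at the diagonal. By Lemma 7.2 with $m=0$, the value $K(x,x)=:c$ is constant. Define $\Phi(x):=p_{t/2}(x,\cdot)\in L^2(M)$. This map is smooth, and the semigroup property gives

$$\langle\Phi(x),\Phi(y)\rangle=K(x,y),\qquad \|\Phi(x)-\Phi(y)\|^2=2\,(c-K(x,y)). \tag{7.1}$$

**Lemma 7.3.** *We have $K(x,y)\le c$, with equality only if $x=y$. The quadratic form $\hat K_2$ is negative definite.*

*Proof.* By (7.1), it suffices to show that $\Phi$ is an injective immersion. The functions $x\mapsto\langle\Phi(x),\psi\rangle$ form the range of $e^{t\Delta/2}$. By the spectral theorem, this range is dense in the domain of $\Delta^m$ in the graph norm. That domain contains $C_c^\infty(M)$, and for large $m$ its norm controls local $C^1$ norms. Hence these functions separate points and tangent vectors. ∎

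Write $M=\widetilde M/\Gamma$, where $\pi:\widetilde M\to M$ is the universal covering. By Theorem A.1,

$$\widetilde M=S\times N_1\times\dots\times N_q, \tag{7.2}$$

where $S$ is a symmetric space or a point. Each $N_i$ is non-symmetric, has dimension at least two, and has holonomy transitive on unit vectors. We also write $K$ for the pullback $K(\pi x,\pi y)$. A parallel function, restricted to the vectors tangent to $N_i$, depends only on the length of the vector.

**Lemma 7.4.** *Each $N_i$ satisfies $(\nabla_v\operatorname{Ric})(v,v)=0$ for all $v$.*

*Proof.* Write $\widetilde M=N\times N'$ with $N=N_i$ and $n=\dim N$, so that $\Delta=\Delta^N+\Delta^{N'}$. Take nearby points $x,y$ with the same $N'$ coordinate, and set $v=\log_xy$ and $r=|v|$.

The quantity $\Delta_y^{N'}K(x,y)$ is the Euclidean Laplacian of $v'\mapsto\hat K(v+v')$ at $v'=0$, where $v'$ is tangent to $N'$. Its Taylor terms in $v$ are therefore parallel, like those of $\hat K$. Consequently,
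$$K=c+\kappa_2r^2+\kappa_4r^4+O(r^6),\qquad \Delta_y^{N'}K=\kappa_0'+\kappa_2'r^2+O(r^4).$$
The coefficients do not depend on $x$, and $\kappa_2<0$ by Lemma 7.3.

The volume element of $N$ in normal coordinates is $1-\frac16\operatorname{Ric}(v,v)-\frac1{12}(\nabla_v\operatorname{Ric})(v,v)+O(r^4)$. Hence
$$\Delta^N_yr^2=2n-\tfrac23\operatorname{Ric}(v,v)-\tfrac12(\nabla_v\operatorname{Ric})(v,v)+O(r^4),\qquad \Delta_y^Nr^4=(4n+8)r^2+O(r^4).$$
For suitable constants $\kappa,\kappa'$, it follows that
$$\Delta_yK=\kappa+\kappa'r^2-\kappa_2\Big[\tfrac23\operatorname{Ric}(v,v)+\tfrac12(\nabla_v\operatorname{Ric})(v,v)\Big]+O(r^4).$$

The left side equals $\partial_tp_t$, so it is symmetric in $x$ and $y$. Exchanging the points replaces $v$ by $-P_{x,y}v$, which turns the bracket into
$$\tfrac23\operatorname{Ric}(v,v)+\big(\tfrac23-\tfrac12\big)(\nabla_v\operatorname{Ric})(v,v)+O(r^4).$$
Comparing the cubic terms proves the lemma. ∎

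**Proposition 7.5.** *The manifold $M$ is real analytic, each $K(x,\cdot)$ is real analytic, and $\hat K$ is parallel on all of $TM$.*

*Proof.* By Lemma 7.4 and Theorem A.2, all factors in (7.2) are analytic. Deck transformations are linear in normal coordinates, so $M$ is analytic.

Since $K(x,\cdot)=e^{t\Delta/2}\Phi(x)$, the spectral theorem gives
$$\|\Delta^kK(x,\cdot)\|_{L^2}\le(2/t)^k\,k!\,\|\Phi(x)\|.$$
By Theorem A.3, $K(x,\cdot)$ is analytic. The exponential map is analytic too, so $\hat K$ is analytic on each tangent space.

For a path $\omega$ starting at $x$, the functions $\hat K\circ P_\omega$ and $\hat K$ on $T_xM$ have the same Taylor series at $0$, by Lemma 7.2. They are therefore equal. ∎

### 7.3 Deck Transformations

**Lemma 7.6.** *Let $\varphi\in\Gamma$.*

1. *With respect to (7.2), $\varphi$ is a product of isometries $\varphi_0\times\varphi_1\times\dots\times\varphi_q$.*
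2. *If $N_i$ is noncompact, then $\varphi_i$ is the identity.*
3. *For every $x\in S$, we have $s_x\varphi_0s_x=\varphi_0^{-1}$.*

*Proof.* Take any $x\in\widetilde M$ and any $v\in T_x\widetilde M$ with $\exp_xv=\varphi(x)$. Then $\hat K(v)=c$. Let $v(s)$ be the parallel transport of $v$ along a path $\omega:[0,1]\to\widetilde M$ starting at $x$.

By Proposition 7.5, $\hat K(v(s))=c$, so Lemma 7.3 gives $\pi(\exp v(s))=\pi(\omega(s))$. Thus $\exp v(s)$ and $\varphi(\omega(s))$ are lifts of one path with the same initial point. We conclude that

$$\varphi(\omega(1))=\exp(P_\omega v). \tag{7.3}$$

(1) Each component of the right side of (7.3) depends only on the corresponding component of $\omega$. Two points with the same $i$-th coordinate can be reached by paths with the same $i$-th component. Hence $\varphi$ is a product map, and (7.3) holds for each $\varphi_i$ separately.

(2) Suppose $\varphi_i(x)=\exp_xv$ with $v\ne0$. Apply (7.3) to loops at $x$. By transitivity of the holonomy, all geodesics of length $|v|$ from $x$ end at the same point. None of them can minimize beyond that length, so $N_i$ is compact.

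(3) Let $y\in S$ and $\varphi_0(y)=\exp_yv$. Applying (7.3) to the path $s\mapsto\exp_y(-sv)$ gives $\varphi_0(\exp_y(-v))=y$.

Now let $\omega$ be a geodesic from $y$ to $s_xy$ with midpoint $x$. The differential of $s_x$ at $y$ is $-P_\omega$. Therefore
$$\varphi_0(s_xy)=\exp(P_\omega v)=s_x\exp_y(-v)=s_x\varphi_0^{-1}(y).\qquad∎$$

### 7.4 Main Result - Classification

*Proof of Theorem 3.1.* The implication (2)⇒(1) is immediate.

(3)⇒(2). On a symmetric space, parallel transport along a geodesic is the differential of an isometry, called a transvection [Hel78, Chapter IV]. The heat kernel is invariant under isometries. Approximating paths by broken geodesics shows that $\hat p_t$ is parallel on $M_0$.

On each $N_i$, the value $\hat p_t(v)$ depends only on $|v|$, by Theorem A.4. The heat kernel of a product is the product of the heat kernels. Hence $\hat p_t$ is parallel on $M$, and Lemma 7.1 applies.

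(1)⇒(3). By Proposition 7.5, $\hat p_t$ is parallel for all $t$ in the interval, and hence so is $\partial_t\hat p_t$. Fix such a $t$ and write $\widetilde M=N\times N'$ with $N=N_i$ as in (7.2).

For unit vectors $v$ tangent to $N$ we have $\hat K(rv)=f(r)$, where $f'(0)=0$ and $f''(0)<0$. Let $\theta_v$ be the density of $N$. For small $r>0$, the heat equation and (2.1) give
$$\partial_t\hat p_t(rv)=f''(r)+\frac{\theta_v'(r)}{\theta_v(r)}f'(r)+\Delta_y^{N'}K(x,\exp_xrv).$$
The left side does not depend on $v$. Neither does the last term, since it is a Euclidean Laplacian of $\hat K$ in the $N'$ directions.

Thus $\theta_v/\theta_w$ is constant for small $r>0$, for any two such vectors $v,w$. The ratio tends to $1$ as $r\to0$, so $\theta_v=\theta_w$ by analyticity. Hence $N_i$ is harmonic. It is not symmetric, so it is noncompact by Theorem A.4.

By Lemma 7.6, $\Gamma$ acts only on $S$, and every $s_x$ normalizes $\Gamma$. The symmetries therefore descend to $M_0:=S/\Gamma$, and $M=M_0\times N_1\times\dots\times N_q$. ∎

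## 8 Fourier Analysis along Closed Geodesics - Proof of Theorem 2.1

Let $M$ be closed, and let $K=p_t$ be balanced at the diagonal for one $t$. Suppose that (7.2) has a factor $N=N_i$, of dimension $n\ge2$. If $N$ were noncompact, Lemma 7.6 would make it a direct factor of $M$. So $N$ is compact. We will prove that $N$ is harmonic.

By Lemma 7.6, the tangent spaces of $N$ descend to a parallel subbundle of $TM$. Let $\Sigma$ be its unit sphere bundle, which is a compact connected analytic manifold. The geodesic flow preserves $\Sigma$ and its natural measure $dv$. Indeed, $dv$ is locally the product of the Liouville measure of $N$ and the volume of the other factors. For $v\in\Sigma$, the symbol $\theta_v$ now denotes the density of $N$.

By Proposition 7.5 and Lemma 7.3, there is an even analytic function $f$ with $f(0)=c$ and $f''(0)<0$ such that

$$K(\gamma_v(s),\gamma_v(s+r))=f(r)\qquad\text{for all }v\in\Sigma\text{ and }r,s\in\mathbb R. \tag{8.1}$$

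### 8.1 Periodicity and Trigonometric Densities

**Lemma 8.1.** *There is $T>0$ such that every geodesic $\gamma_v$ with $v\in\Sigma$ is $T$-periodic in $M$.*

*Proof.* Fix $x\in\widetilde M$, and let $u$ be the restriction of $K(x,\cdot)$ to the copy of $N$ through $x$. By (8.1) and the Gauss lemma, the geodesics from $x$ in this copy satisfy

$$\operatorname{grad}u(\gamma_v(r))=f'(r)\,\dot\gamma_v(r). \tag{8.2}$$

This holds at all non-conjugate times, and hence at all times by continuity.

By Lemma 7.3, every point where $u=c$ is a nondegenerate maximum. Since $N$ is compact, $u$ has no critical value in $(c-\delta,c)$ for some $\delta>0$. By (8.2), the same holds for $f$.

Put $\chi(r):=\sqrt{2(c-f(r))}$, which equals $\|\Phi(\gamma_v(s+r))-\Phi(\gamma_v(s))\|$ for every $s$. Fix $r_0>0$ with $\chi(r_0)>0$. By compactness, a geodesic passes through arbitrarily close points at arbitrarily distant times. So there is $r_1>r_0$ with $\chi(r_1)<\chi(r_0)/2$ and $f(r_1)>c-\delta$. The triangle inequality gives
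$$\chi(r_1\pm r_0)\ge\chi(r_0)-\chi(r_1)>\chi(r_1).$$
Hence $f$ has a local maximum at some $T\in(r_1-r_0,r_1+r_0)$ with $f(T)>c-\delta$. This forces $f(T)=c$. By (8.1) and Lemma 7.3, $\gamma_v(s+T)=\gamma_v(s)$ for all $v$ and $s$. ∎

The Jacobi fields defining $\theta_v$ come from variations within $\Sigma$, so they are $T$-periodic. A parallel frame changes by an orthogonal matrix after one period, so $\theta_v$ is $2T$-periodic. Rescaling the metric and $t$, we may assume that all $\gamma_v$ and $\theta_v$ are $2\pi$-periodic.

The operator $\Delta^N$ descends to a symmetric operator $L$ on $M$. It commutes with $\Delta$, and $0\le-L\le-\Delta$ as quadratic forms. Choose a real orthonormal basis of $L^2(M)$ with
$$-\Delta\phi_j=\lambda_j\phi_j,\qquad -L\phi_j=\mu_j\phi_j,\qquad 0\le\mu_j\le\lambda_j.$$
Define

$$h_v(r):=-(L_yK)(\gamma_v(0),\gamma_v(r))=\sum_j\mu_je^{-t\lambda_j}\phi_j(\gamma_v(0))\,\phi_j(\gamma_v(r)). \tag{8.3}$$

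By (2.1) for small $r>0$, and by analyticity for all real $r$,

$$(\theta_vf')'=-\theta_vh_v. \tag{8.4}$$

The first part of the next lemma says that $N$ is a D'Atri space; see [KPV96] for this notion. The second part follows Nikolayevsky's argument for harmonic manifolds [Nik05, Theorem 2].

**Lemma 8.2.**

1. *The functions $\theta_v$ and $h_v$ are unchanged when $v$ moves under the geodesic flow, and $\theta_v(-r)=(-1)^{n-1}\theta_v(r)$.*
2. *There is an integer $D$ such that $\theta_v(r)=\sum_{|l|\le D}\theta_{v,l}\,e^{ilr}$ for all $v\in\Sigma$. The coefficients are continuous in $v$.*

*Proof.* (1) Fix $\gamma=\gamma_v$ and put $\Theta(s,s'):=\theta_{\dot\gamma(s)}(s'-s)$. Let $x=\gamma(s)$ and $y=\gamma(s')$, with $r=s'-s>0$ small. By both parts of (2.1),
$$L_yK=f''(r)+f'(r)\,\partial_{s'}\log\Theta,\qquad L_xK=f''(r)-f'(r)\,\partial_s\log\Theta.$$
The eigenfunction expansion shows that $L_xK=L_yK$. Since $f'(r)\neq0$, we get $(\partial_s+\partial_{s'})\Theta=0$. By analyticity this holds for all $s,s'$, so $\theta_v$ is invariant under the flow. By (8.4), so is $h_v$.

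The invariance and (2.1) give $\theta_{-v}=\theta_v$. The parity statement follows from $A_{-v}(r)=-A_v(-r)$.

(2) Let $Y(s')$ be the $(n-1)\times(2n-2)$ matrix whose columns form a basis of the normal Jacobi fields of $N$ along $\gamma$, in a parallel frame. Then $A_{\dot\gamma(s)}(s'-s)=Y(s')Z(s)$ for some matrix $Z(s)$.

By the Cauchy–Binet formula, $\theta_v(s'-s)$ is a sum of $B:=\binom{2n-2}{n-1}$ products of a function of $s'$ and a function of $s$. The translates of $\theta_v$ thus span a space of dimension at most $B$. Hence $\theta_v$ has at most $B$ nonzero Fourier coefficients.

Each Fourier coefficient is an analytic function of $v\in\Sigma$. If it is not identically zero, it is nonzero on an open dense set. So at most $B$ coefficients are not identically zero. ∎

### 8.2 The Strip of Holomorphy

Let $\hat\phi_j(v,k)$ be the $k$-th Fourier coefficient of $\phi_j\circ\gamma_v$. Average (8.1) and (8.3) over one period of the geodesic flow. This gives
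$$f(r)=\sum_{k\in\mathbb Z}a_ke^{ikr},\qquad h_v(r)=\sum_{k\in\mathbb Z}h_{v,k}\,e^{ikr},$$
where

$$a_k=\sum_je^{-t\lambda_j}|\hat\phi_j(v,k)|^2,\qquad h_{v,k}=\sum_j\mu_je^{-t\lambda_j}|\hat\phi_j(v,k)|^2. \tag{8.5}$$

Both sequences are nonnegative and even in $k$, and $a_k$ does not depend on $v$. Define
$$\tau:=\sup\Big\{\sigma\ge0:\sum_ka_ke^{\sigma|k|}<\infty\Big\}.$$
Since $f$ is analytic and periodic, $\tau>0$.

**Lemma 8.3.** *For every $\ell>0$ there is a constant $C_\ell$ such that*

$$h_{v,k}\le C_\ell\big(|k|\,a_k+e^{-\ell|k|}\big)\qquad\text{for all }v,k. \tag{8.6}$$

*The functions $f$ and $h_v$ are holomorphic on the strip $|\operatorname{Im}r|<\tau$, and (8.4) holds there. Every zero of $\theta_v$ in this strip is a zero of $f'$.*

*Proof.* Split the second sum in (8.5) at $\lambda_j=R$, and use $\mu_j\le\lambda_j$. We obtain
$$h_{v,k}\le R\,a_k+e^{-tR/2}\sum_j\lambda_je^{-t\lambda_j/2}\|\phi_j\|_\infty^2.$$
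The last series converges by Weyl's law and the Sobolev inequality. Taking $R=2\ell|k|/t$ proves (8.6). Since $\ell$ is arbitrary, $h_v$ is holomorphic on the strip, and (8.4) extends there.

Write (8.4) as $\theta_v'f'=-\theta_v(h_v+f'')$. At a zero of $\theta_v$ of order $m\geq1$, the right side vanishes to order at least $m$, while $\theta_v'$ vanishes to order exactly $m-1$. So $f'$ vanishes there. ∎

### 8.3 The Profile Is Entire

For real $\sigma$, put $\tilde\theta_v(\sigma):=i^{1-n}\theta_v(i\sigma)$. For $0\le\sigma<\tau$, put
$$\tilde f(\sigma):=f(i\sigma)=\sum_ka_k\cosh k\sigma.$$
The derivative $\tilde f'$ is positive and increasing on $(0,\tau)$. The function $\tilde\theta_v$ is real by Lemma 8.2, and is asymptotic to $\sigma^{n-1}$ at $0$. By Lemma 8.3 it has no zero in $(0,\tau)$, so it is positive there. On the imaginary axis, (8.4) becomes

$$(\tilde\theta_v\tilde f')'=\tilde\theta_v\sum_kh_{v,k}\cosh k\sigma. \tag{8.7}$$

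**Lemma 8.4.** *If $\tau<\infty$, then $\theta_v(i\tau)\ne0$ for some $v\in\Sigma$.*

*Proof.* **Step 1: An upper bound.** For $\sigma\in[\tau/2,\tau)$ we have $|k|\cosh k\sigma\le\coth(\tau/2)\,k\sinh k\sigma$. Also $\tilde f'(\sigma)\ge\tilde f'(\tau/2)>0$. Hence (8.6), with $\ell=\tau+1$, bounds the sum in (8.7) by $C\tilde f'(\sigma)$. Grönwall's inequality and compactness of $\Sigma$ give

$$0<\tilde\theta_v(\sigma)\tilde f'(\sigma)\le C\qquad\text{for all }v\in\Sigma,\ \sigma\in[\tau/2,\tau). \tag{8.8}$$

**Step 2: A lower bound.** Since $L\neq0$, we can fix an eigenfunction $\phi=\phi_j$ with $\mu:=\mu_j>0$. Write $\lambda=\lambda_j$, and define
$$G_v(r):=\frac1{2\pi}\int_0^{2\pi}\phi(\gamma_v(s))\,\phi(\gamma_v(s+r))\,ds=\sum_k|\hat\phi(v,k)|^2e^{ikr}.$$
By (8.5), $|\hat\phi(v,k)|^2\le e^{t\lambda}a_k$. So this series converges locally uniformly on the strip, uniformly in $v$.

Apply the divergence theorem to a small ball in $N$. With $\Sigma_x$ the fibre of $\Sigma$ over $x$, this gives
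$$\frac d{dr}\int_{\Sigma_x}\theta_v(r)\,\partial_r\big[\phi(\gamma_v(r))\big]\,dv=-\mu\int_{\Sigma_x}\theta_v(r)\,\phi(\gamma_v(r))\,dv.$$
Multiply by $\phi(x)$ and integrate over $M$. Both $dv$ and $\theta_v$ are invariant under the geodesic flow, so we may average over one period. We get
$$\frac d{dr}\int_\Sigma\theta_vG_v'\,dv=-\mu\int_\Sigma\theta_vG_v\,dv,$$
first for small $r>0$ and then on the whole strip.

Put $\tilde G_v(\sigma):=G_v(i\sigma)=\sum_k|\hat\phi(v,k)|^2\cosh k\sigma$, and
$$E(\sigma):=\int_\Sigma\tilde\theta_v(\sigma)\,\tilde G_v'(\sigma)\,dv.$$
Then $E(0)=0$, and $E'=\mu\int_\Sigma\tilde\theta_v\tilde G_v\,dv>0$ on $(0,\tau)$. In particular,

$$E(\sigma)\ge E(\tau/2)>0\qquad\text{for }\sigma\in[\tau/2,\tau). \tag{8.9}$$

**Step 3: Bessel's inequality.** For fixed $v$, let $\Phi_k\in L^2(M;\mathbb C)$ be the $k$-th Fourier coefficient of the curve $\Phi\circ\gamma_v$. By (7.1) and (8.1), these vectors are orthogonal, with $\|\Phi_k\|^2=a_k$. Moreover, $\langle\Phi_k,\phi\rangle=e^{-t\lambda/2}\hat\phi(v,k)$. By Bessel's inequality, we can write
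$$|\hat\phi(v,k)|^2=\varepsilon_k(v)\,a_k,\qquad \varepsilon_k(v)\ge0,\qquad\sum_k\varepsilon_k(v)\le e^{t\lambda}.$$
Thus

$$\frac{\tilde G_v'(\sigma)}{\tilde f'(\sigma)}=\frac{\sum_k\varepsilon_k(v)\,a_kk\sinh k\sigma}{\sum_ka_kk\sinh k\sigma}\in[0,e^{t\lambda}]. \tag{8.10}$$

Suppose that $\tilde f'(\sigma)\to\infty$ as $\sigma\to\tau$. Each term in the numerator of (8.10) stays bounded, and $\varepsilon_k(v)\to0$ as $|k|\to\infty$. So the ratio tends to $0$ for every $v$. By (8.8) and dominated convergence, $E(\sigma)\to0$, which contradicts (8.9).

Hence $\tilde f'$ is bounded on $(0,\tau)$. Now (8.9) and (8.10) give
$$0<E(\tau/2)\le C\int_\Sigma\tilde\theta_v(\sigma)\,dv\qquad\text{for }\sigma\in[\tau/2,\tau).$$
Letting $\sigma\to\tau$ proves the lemma. ∎

**Lemma 8.5.** *We have $\tau=\infty$.*

*Proof.* Suppose $\tau<\infty$, and fix $v$ as in Lemma 8.4. By parity,
$$\theta_*:=\theta_v(-i\tau)=\sum_{|l|\le D}\theta_{v,l}\,e^{\tau l}\ne0.$$
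The $m$-th Fourier coefficient of (8.4) is the relation

$$\sum_{k+l=m}\theta_{v,l}\big(k(k+l)\,a_k-h_{v,k}\big)=0. \tag{8.11}$$

We test it against a truncated exponential weight, as in Agmon's method for decay estimates [Agm82]. For $0<\epsilon<\min(1,\tau)$ and $R>0$, let
$$W_k:=\exp\big((\tau-\epsilon)k+2\epsilon\min(k,R)\big).$$
Then $|\log(W_{k+l}/W_k)-\tau l|\le\epsilon|l|$. Define
$$\alpha_k:=\frac1{\theta_*}\sum_{|l|\le D}\theta_{v,l}\frac{W_{k+l}}{W_k},\qquad \alpha_k':=\frac1{\theta_*}\sum_{|l|\le D}l\,\theta_{v,l}\frac{W_{k+l}}{W_k}.$$
Fix $\epsilon$ so small that $|\alpha_k-1|\le\frac12$ for all $k$ and $R$. We also have $|\alpha_k'|\le C$. Here and below, constants do not depend on $k$ or $R$.

Multiply (8.11) by $W_m/\theta_*$ and sum over $m$. For fixed $R$, the weight is $O(e^{(\tau-\epsilon)|k|})$, so the sums converge absolutely. We obtain
$$\sum_kW_k\big(\alpha_kk^2a_k+\alpha_k'\,k\,a_k-\alpha_kh_{v,k}\big)=0.$$
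Take real parts, and use (8.6) with $\ell=\tau+1$ together with $W_k\le e^{(\tau+\epsilon)k}$. This gives
$$\frac12\sum_kk^2a_kW_k\le C\sum_k|k|\,a_kW_k+C\sum_ke^{-(1-\epsilon)|k|}.$$

In the first sum on the right, the terms with $|k|\ge4C$ can be absorbed into the left side. The remaining terms are bounded independently of $R$. Letting $R\to\infty$, monotone convergence gives
$$\sum_{k>0}k^2a_ke^{(\tau+\epsilon)k}<\infty.$$
This contradicts the definition of $\tau$. ∎

### 8.4 Main Result - Rigidity

*Proof of Theorem 2.1.* Theorem 3.1 gives (3)⇒(2), and (2)⇒(1) is immediate. Assume (1), and suppose that (7.2) has a factor $N$ as above.

By Lemma 8.5, $f$ is entire. By Lemma 8.3, all complex zeros of all the $\theta_v$ lie in the discrete zero set of $f'$. Around a point of this set, take a small circle that encloses no other such point and meets none. The integral
$$\frac1{2\pi i}\oint\frac{\theta_v'(r)}{\theta_v(r)}\,dr$$
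is an integer that depends continuously on $v$. Since $\Sigma$ is connected, it is constant. So all the $\theta_v$ have the same zeros with the same multiplicities.

By Lemma 8.2, $\theta_v/\theta_w$ is a rational function of $e^{ir}$. It has no zeros or poles in $\mathbb C\setminus\{0\}$, so it equals $Ce^{imr}$. It is real for real $r$ and tends to $1$ at $r=0$. Hence $\theta_v=\theta_w$.

Thus $N$ is compact, simply connected and harmonic. By Theorem A.4 it is symmetric, contrary to its definition. Therefore $q=0$ and $M=S/\Gamma$. By Lemma 7.6, the symmetries of $S$ descend to $M$. ∎

## 9 Proofs of the Corollaries and of Proposition 4.2

### 9.1 Radial Heat Kernels

*Proof of Corollary 2.2.* By the first variation formula, a function of the distance satisfies (1.1) near the diagonal. So $M$ is symmetric by Theorem 2.1. By analyticity, $\hat p_t(v)$ depends only on $|v|$ for all $v\in TM$.

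A closed manifold has a geodesic loop, say of length $T>0$. Then $\hat p_t(v)=c$ whenever $|v|=T$. By Lemma 7.3, every unit speed geodesic returns to its starting point at time $T$. Hence every normal Jacobi field that vanishes at time $0$ also vanishes at time $T$.

A symmetric space of rank at least two contains an immersed totally geodesic flat plane, in which such a field grows linearly. So the rank is one. ∎

### 9.2 The Fokker–Planck Equation

*Proof of Corollary 4.1.* Write $p=p_{t/\beta}$. By the heat equation and the chain rule,
$$\partial_t\rho_{t|0}-\frac1\beta\Delta\rho_{t|0}-\langle\operatorname{grad}\rho_{t|0},b_t\rangle_g=-\big\langle\operatorname{grad}_yp(x,y)+P_{x,y}\operatorname{grad}_xp(x,y),\ w_t\big\rangle_g\Big|_{y=y_t}.$$
For fixed $t$, the pair $(y_t,w_t)$ ranges over all of $TM$ as $F$ and $x_0$ vary. Hence (4.1) holds for all $F$ and $x_0$ exactly when $p_{t/\beta}$ is balanced. Apply Theorem 2.1. ∎

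### 9.3 The Discretization Error

*Proof of Proposition 4.2.* (1) On a flat manifold, $b_t$ is parallel off the cut locus, so it is divergence free.

For the converse, fix a unit vector $v\in T_yM$ and let $V(x):=P_{y,x}v$. For a unit vector $e\perp v$, put $u_\epsilon=v\cos\epsilon+e\sin\epsilon$. At $x=\exp_y(ru_\epsilon)$ we have
$$V=\cos\epsilon\;\partial_r-\sin\epsilon\;P_{y,x}\frac{du_\epsilon}{d\epsilon}.$$
Differentiating at $\epsilon=0$ gives $\nabla_{A_v(r)e}V=(A_v'(r)-I)e$ in a parallel frame. Also $\nabla_{\partial_r}V=0$. Therefore

$$\operatorname{div}V(\gamma_v(r))=\operatorname{Tr}\big[(A_v'(r)-I)\,A_v(r)^{-1}\big]. \tag{9.1}$$

Let $\mathcal R,\mathcal R',\mathcal R''$ be the Jacobi operator along $\gamma_v$ and its derivatives at $r=0$. The Jacobi equation gives
$$A_v(r)=rI-\frac{r^3}6\mathcal R-\frac{r^4}{12}\mathcal R'+\frac{r^5}{120}(\mathcal R^2-3\mathcal R'')+O(r^6),$$
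so (9.1) equals
$$-\frac r2\operatorname{Tr}\mathcal R-\frac{r^2}3\operatorname{Tr}\mathcal R'-\frac{r^3}{24}\operatorname{Tr}(\mathcal R^2+3\mathcal R'')+O(r^4).$$
If this vanishes for every $v$, the first term gives $\operatorname{Ric}=0$. Then $\operatorname{Tr}\mathcal R''=0$, and the third term gives $\operatorname{Tr}\mathcal R^2=0$. Since $\mathcal R$ is symmetric, all sectional curvatures vanish.

(2) Let $\Psi_t$ be the flow of $\xi_{x_0}$. It consists of the transvections along the geodesic $t\mapsto y_t$, and $\Psi_t(y_t)=x_0$. By invariance of the heat kernel,
$$\rho_{t|0}(x)=p_{t/\beta}(x_0,\Psi_t(x)).$$
Killing fields are divergence free, so on all of $M$ we have
$$\partial_t\rho_{t|0}=\frac1\beta\Delta\rho_{t|0}+\operatorname{div}(\rho_{t|0}\,\xi_{x_0}).$$

Average over $X_0$, multiply by $\log(\rho_t/\nu)$, and integrate by parts. The densities are smooth and positive for $t>0$, so this gives
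$$\partial_tH_\nu(\rho_t)=-\mathbb E\Big\langle\frac1\beta\operatorname{grad}\log\rho_t(X_t)+\xi_{X_0}(X_t),\ \operatorname{grad}\log\frac{\rho_t}\nu(X_t)\Big\rangle_g.$$
Substituting $\operatorname{grad}\log\rho_t=\operatorname{grad}\log(\rho_t/\nu)-\beta\operatorname{grad}F$ proves (4.2). ∎

**Remark.** On $S^d$, formula (9.1) equals $-(d-1)\tan(r/2)$. The factor $d-1$ is absent from the expression in [LE20, Lemma C.2]. Identity (4.2) avoids this computation altogether.

## A Background Results

**Theorem A.1** (de Rham [dR52]; Berger and Simons [Ber55, Sim62]). *A complete simply connected Riemannian manifold is a product of a Euclidean space and irreducible factors of dimension at least two. Each irreducible factor either is a symmetric space or has a holonomy group that is transitive on the unit sphere of a tangent space.*

**Theorem A.2** (Szabó [Sza93], extending [DK81]; see also [CH15, Section 1]). *If a smooth Riemannian manifold satisfies $(\nabla_v\operatorname{Ric})(v,v)=0$ for all $v$, then its normal coordinates form a real analytic atlas in which the metric is analytic.*

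**Theorem A.3** (Kotake and Narasimhan [KN62]). *Let $u$ be a smooth function on a real analytic Riemannian manifold. If there is a constant $C$ with $\|\Delta^ku\|_{L^2}\le C^{k+1}(2k)!$ for all $k\ge0$, then $u$ is real analytic.*

**Theorem A.4** (Szabó [Sza90]). *Let $N$ be a complete simply connected harmonic manifold. Its heat kernel depends only on the time and the distance. If $N$ is compact, it is a symmetric space of rank one. If $N$ is noncompact, every exponential map is a diffeomorphism.*

The last assertion of Theorem A.4 is due to Allamigeon; see [Bes78, Chapter 6].
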